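# Convexity and Nonconvexity of the Multiplier Sets for Variational Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational sufficiency, which underlies Rockafellar's convergence theory for the augmented Lagrangian method, is a condition on a solution together with a multiplier. We ask what the set of multipliers satisfying it looks like. For $\mathcal C^1$ data, the set is convex, and so is the threshold penalty level as a function of the multiplier, provided that every set limit of nearby subdifferentials of the convex model function $g$ is a face of its subdifferential at the solution. This face condition is also necessary if convexity is to survive the addition to $g$ of a differentiable convex term involving one more variable. It holds for piecewise linear-quadratic, second-order cone and semidefinite models. For fully amenable $g$ the set is a finite union of convex sets, but it can be a polytope with any finite union of polytopes removed. For general convex $g$ it can be any relatively open subset of a compact convex set. Under the face condition, a bounded multiplier set needs testing only at its extreme points.

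**Keywords:** *generalized nonlinear programming, augmented Lagrangians, variational sufficiency, nonunique multipliers, penalty thresholds, faces of convex sets, full amenability*

## 1 Introduction

The local theory of the method of multipliers was first built for solutions with a single multiplier vector, as in Bertsekas [3]. Fernández and Solodov [5] dispensed with uniqueness in classical nonlinear programming. Rockafellar [12] did so for the generalized problem

$$(P)\qquad \text{minimize }\ \varphi(x,u)=f_0(x)+g(F(x)+u)\ \text{ subject to }\ u=0.$$

Here the *model function* $g$ on $\mathbb R^m$ is closed, proper and convex, and the data $f_0:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^1$. These assumptions stand throughout. With

$$L(x,y)=f_0(x)+y\cdot F(x),\qquad l_r(x,y)=\min_u\Big\{\varphi(x,u)-y\cdot u+\frac r2|u|^2\Big\},\tag{1.1}$$

the augmented Lagrangian method (ALM) iterates

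$$x^{k+1}\approx\operatorname*{argmin}_{x\in\mathcal X}l_{r_k}(x,y^k),\qquad y^{k+1}=y^k+r_k'\nabla_yl_{r_k}(x^{k+1},y^k).\tag{1.2}$$

We fix a point $\bar x$ and write

$$\bar w=F(\bar x),\qquad G=\partial g(\bar w),\qquad Z=\{y\in G\mid\nabla_xL(\bar x,y)=0\}.$$

Thus $Z$ is the closed convex set of multipliers at $\bar x$.

**Variational sufficiency.** The hypothesis of [12] concerns $\bar x$ together with one $y\in Z$. We use its Lagrangian form. Let $\Sigma$ be the set of $(y,r,s)\in Z\times(0,\infty)\times[0,\infty)$ for which there are convex neighborhoods $\mathcal X$ of $\bar x$ and $\mathcal Y$ of $y$ such that

$$l_r(\cdot,p)-\frac s2|\cdot|^2\ \text{ is convex on }\mathcal X\text{ for every }p\in\mathcal Y.\tag{1.3}$$

By [11, Theorems 1 and 2], restated in [12, Theorems 1.1 and 1.2], variational sufficiency holds at $(\bar x,y)$ exactly when some $(y,r,0)$ is in $\Sigma$. Strong variational sufficiency holds exactly when some $(y,r,s)$ with $s>0$ is in $\Sigma$. Denote these two sets of multipliers by $Z_{\rm var}$ and $Z_{\rm str}$, and define the *threshold function*

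$$\bar r(y)=\inf\{r\mid(y,r,0)\in\Sigma\}\in[0,\infty].$$

The convergence theory in [12] applies near points $y\in Z_{\rm var}$, with penalties above $\bar r(y)$.

**The question.** Both sets are plainly open relative to $Z$. Are they convex, and is $\bar r(\cdot)$ convex? If so, the local dual problems that [12] attaches to different multipliers can be merged, and a penalty that works at two multipliers works everywhere between them.

Convexity can fail in a very small problem. Take $n=1$, $\bar x=0$ and

$$f_0(x)=-\tfrac12x^2,\qquad F(x)=(0,x,0),\qquad g(w)=\max\{|w_1|+w_2^2,\ w_3^2\}.\tag{1.4}$$

The objective is $\frac12x^2$. The model function is a maximum of three convex quadratics, hence fully amenable, which is the main class for which [12] establishes linear convergence. The multipliers are the vectors $(a,0,0)$ with $|a|\le1$. We will see that the threshold is $2|a|/(2|a|-1)$ when $|a|>\frac12$, and $\infty$ otherwise. In fact, for every $r>0$ and $\eta\ne0$, the function $l_r(\cdot,(0,0,\eta))$ equals $-\frac12x^2$ plus a constant near $0$. That subproblem has a strict local *maximum* at the solution.

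**The answer.** What matters is a first-order property of $g$. Call a nonempty set $\partial g(w)$ a *cell*. A *limit cell at $\bar w$* is a nonempty set limit of cells $\partial g(w^k)$ with $w^k\to\bar w$. It is a closed convex subset of $G$.

**Definition** (facial model functions)**.** *The function $g$ is facial at $\bar w$ if every limit cell at $\bar w$ is a face of $G$.*

We prove that $\Sigma$ is convex whenever $g$ is facial at $\bar w$. Conversely, if $g$ is not facial, then adding to it a convex function with Lipschitz gradient, in one more variable, produces a problem with $Z_{\rm str}$ nonconvex. The equivalence also holds relative to any convex subset of $G$. It leads to three levels of behavior.

- Piecewise linear-quadratic, second-order cone, exponential cone and semidefinite models are facial, so $Z_{\rm var}$, $Z_{\rm str}$ and $\bar r(\cdot)$ are convex.
- For fully amenable models they are convex on each of finitely many polyhedral pieces. The multipliers lacking variational sufficiency can form any finite union of polytopes.
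- For general convex models, every continuous function from a compact convex set into $(0,\infty]$ is a threshold function.

**Earlier work.** Variational sufficiency at a given multiplier has been studied by second-order methods in [7], [8] and [11]. With $\mathcal C^2$ data, its strong form is the strong second-order sufficient condition in nonlinear programming [11] and in semidefinite programming [14]. In those two cases the convexity of $Z_{\rm str}$ can be read off from the formulas. Our argument needs no second derivatives and covers the condition without "strong" as well. Benko and Rockafellar [2] impose strong variational sufficiency at all multipliers and show, under a constraint qualification, that its parameters can then be chosen uniformly. Extreme multipliers enter the tilt stability criteria of Gfrerer and Mordukhovich [6] for nonlinear programming. We know of no earlier study of the shape of $Z_{\rm var}$ or $Z_{\rm str}$.

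The geometry has two sources. Papadopoulou [10] showed that the midpoint map of a finite-dimensional compact convex set is open exactly when its faces vary lower semicontinuously. Our splitting theorem is a version of that idea for a single segment, with a hypothesis on cells only. The passage from cells to their faces rests on a theorem of Asplund [1].

**Outline.** Section 2 proves the splitting theorem, and Section 3 derives the characterization of convexity. Section 4 sorts model functions into the three levels. Section 5 gives the consequences for the ALM.

## 2 Limit cells and the splitting of subgradients

A *face* of a convex set $P$ is a convex subset $E$ containing every segment of $P$ that has a relative interior point in $E$. Both $P$ and $\emptyset$ are faces. Each point of $P$ is in the relative interior of exactly one face, its *minimal face*. We write $\mathbb B$ for the closed unit ball.

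Set limits are those of [13, Chap. 4]. A sequence of sets that all meet a fixed ball has a subsequence with a nonempty limit [13, 4.18]. If $C_k\to C$, then for any $\rho,\varepsilon>0$ eventually $C_k\cap\rho\mathbb B\subset C+\varepsilon\mathbb B$ [13, 4.10].

The conjugate function $e=(g+\frac12|\cdot|^2)^*$ is finite, convex and $\mathcal C^1$, with

$$\nabla e(p)=w\iff p-w\in\partial g(w).\tag{2.1}$$

We will apply to its epigraph the following theorem of Asplund [1]. *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $0\le j<d$. Every point in a face of $K$ of dimension at most $j$ is a limit of points of $K$, each lying in a supporting hyperplane that meets $K$ in a set of dimension at most $j$.*

**Theorem 2.1** (approximation of faces by cells)**.** *If $E$ is a face of $\partial g(w)$ and $z\in E$, there is a limit cell $C$ at $w$ with $z\in C\subset E$.*

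**Proof.** For $0\le j\le m$, let $N_j$ consist of the pairs $(w',z')\in\operatorname{gph}\partial g$ with $z'$ in a face of $\partial g(w')$ of dimension at most $j$. Let $M_j$ consist of the pairs in the graph with $\dim\partial g(w')\le j$. We first show that $N_j\subset\operatorname{cl}M_j$.

Take $(w',z')\in N_j$ and put $p=w'+z'$. Let $K$ be the intersection of $\operatorname{epi}e$ with the unit ball centered at $(p,e(p))$. The minimal face of $K$ at that center lies in the tangent hyperplane to the graph of $e$. By (2.1), it projects injectively onto a convex subset of $w'+\partial g(w')$ having $p$ in its relative interior. Its dimension is therefore at most $j$, and Asplund's theorem applies.

The approximating points are eventually interior to the ball, so their supporting hyperplanes support $\operatorname{epi}e$. They are thus graph points $(p^k,e(p^k))$, and the hyperplanes are the tangent ones. By (2.1), such a hyperplane meets $K$ in a set of the same dimension as $\partial g(\nabla e(p^k))$. Hence the pairs $(\nabla e(p^k),p^k-\nabla e(p^k))$ are in $M_j$, and they tend to $(w',z')$.

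Now let $j$ be least with $(w,z)\in\operatorname{cl}N_j$, and take $(w^k,z^k)\to(w,z)$ in $M_j$. A relative boundary point of $\partial g(w^k)$ lies in a face of dimension less than $j$. By the choice of $j$, there is $\delta>0$ such that eventually no such point is within $\delta$ of $z^k$. So $\partial g(w^k)$ contains all points of its affine hull within $\delta$ of $z^k$.

Pass to a subsequence with $\partial g(w^k)\to C$. Then $z\in C\subset\partial g(w)$. For $c\in C$, take $c^k\to c$ with $c^k\in\partial g(w^k)$. For a fixed small $\eta>0$, eventually $z^k-\eta(c^k-z^k)\in\partial g(w^k)$. Hence $z-\eta(c-z)\in\partial g(w)$. Since $E$ is a face containing $z$, this forces $c\in E$. □

**Theorem 2.2** (splitting of subgradients)**.** *Let $y=(1-\tau)y_0+\tau y_1$ with $y_0,y_1\in G$ and $0<\tau<1$. Suppose every limit cell at $\bar w$ that contains $y$ also contains $y_0$ and $y_1$. Then for each $\varepsilon>0$, every $(w,z)\in\operatorname{gph}\partial g$ near enough to $(\bar w,y)$ has a representation*

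$$z=(1-\tau)z_0+\tau z_1\quad\text{with}\quad z_i\in\partial g(w),\quad|z_i-y_i|<\varepsilon.\tag{2.2}$$

**Proof.** Put $d_i=\theta(y_i-y)$, with $\theta\in(0,1)$ so close to $1$ that $|y+d_i-y_i|<\varepsilon$. We prove the following claim. *If $w^k\to\bar w$, $E_k$ is a face of $\partial g(w^k)$, and $z^k\in E_k$ tends to $y$, then along a subsequence there are vectors $d_0^k,d_1^k$ with*

$$d_i^k\to d_i,\qquad z^k+d_i^k\in E_k,\qquad(1-\tau)d_0^k+\tau d_1^k=0.\tag{2.3}$$

With $E_k=\partial g(w^k)$, this rules out a sequence of counterexamples to (2.2).

We can suppose that $E_k\to C$, that all $E_k$ have the same dimension $j$, and that their parallel subspaces $V_k$ converge. We use induction on $j$.

Theorem 2.1 provides points $\tilde w^k$ within $1/k$ of $w^k$ such that

$$\operatorname{dist}(z^k,\partial g(\tilde w^k))\le1/k,\qquad\partial g(\tilde w^k)\cap k\mathbb B\subset E_k+k^{-1}\mathbb B.$$

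A subsequence of these cells converges to a limit cell at $\bar w$ that contains $y$ and lies in $C$. Hence $y_0,y_1\in C$. Let $E$ be the minimal face of $C$ at $y$, with parallel subspace $V$. Then $y_i\in E$ and $y+d_i\in\operatorname{ri}E$. Also $V\subset\lim V_k$, so $\dim V\le j$.

Suppose first that $\dim V=j$, as must be the case if $j=0$. Then $V_k\to V$. For large $k$, the orthogonal projection $\pi$ onto $V$ maps $V_k$ bijectively onto $V$, with inverses $T_k$ tending to the identity on $V$. Every point of $E-y$ is a limit of points of the convex sets $\pi(E_k-z^k)$. Each $d_i$ is interior to $E-y$ in $V$. By approximating the vertices of a simplex around $d_i$, we see that $d_i$ eventually belongs to those sets. So $d_i^k=T_kd_i$ satisfies (2.3).

Suppose now that $\dim V<j$. Write $z^k=\sum_{\nu=0}^m\lambda_\nu^ka_\nu^k$ as a convex combination of extreme points of the compact convex set

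$$E_k\cap(z^k+V^\perp)\cap(y+\mathbb B).$$

Along a subsequence, $\lambda_\nu^k\to\lambda_\nu$ and $a_\nu^k\to a_\nu\in C\cap(y+V^\perp)$. If $\lambda_\nu>0$, then $a_\nu\in E\subset y+V$, and therefore $a_\nu=y$.

For such $\nu$, the point $a_\nu^k$ is eventually interior to $y+\mathbb B$. Because it is extreme, the subspace parallel to its minimal face in $E_k$ meets $V^\perp$ only at $0$. That minimal face is a face of $\partial g(w^k)$ of dimension at most $\dim V<j$. By induction, along a further subsequence there are vectors $d_{i,\nu}^k$ satisfying (2.3) with $a_\nu^k$ in place of $z^k$. Then

$$d_i^k=\sum_{\nu:\ \lambda_\nu>0}\lambda_\nu^kd_{i,\nu}^k$$

satisfies (2.3), because $E_k$ is convex and the total weight in this sum tends to $1$. □

## 3 Characterization of convexity

The augmented Lagrangian depends nonlinearly on the multiplier and the penalty, so (1.3) cannot be averaged directly. A change of variables removes that obstacle. For $x,x'\in\mathbb R^n$, $(w,z)\in\operatorname{gph}\partial g$ and $w'\in\mathbb R^m$, put

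$$\Delta L=L(x',z)-L(x,z)-\nabla_xL(x,z)\cdot(x'-x),\qquad\Delta g=g(w')-g(w)-z\cdot(w'-w)\ge0.$$

**Theorem 3.1** (an affine test for variational sufficiency)**.** *Let $y\in Z$, $r>0$ and $s\ge0$. Then $(y,r,s)\in\Sigma$ if and only if*

$$\Delta L+\Delta g+\frac r2\big|w'-w-F(x')+F(x)\big|^2\ \ge\ \frac s2|x'-x|^2\tag{3.1}$$

*for all $x,x'$ near $\bar x$, all $(w,z)\in\operatorname{gph}\partial g$ near $(\bar w,y)$, and all $w'\in\mathbb R^m$.*

**Proof.** The unique $u$ giving the minimum in $l_r(x,p)$ is characterized by

$$z\in\partial g(w)\quad\text{for}\quad w=F(x)+u,\quad z=p-ru.\tag{3.2}$$

Here $w$ is the proximal point of $F(x)+p/r$ for $g/r$. So $(x,p)\mapsto(x,w,z)$ is a homeomorphism onto $\mathbb R^n\times\operatorname{gph}\partial g$, and it sends $(\bar x,y)$ to $(\bar x,\bar w,y)$. The gradient formula for Moreau envelopes gives $\nabla_xl_r(x,p)=\nabla_xL(x,z)$ and $\nabla_yl_r(x,p)=-u$.

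In the minimum defining $l_r(x',p)$, substitute $u'=w'-F(x')$ and $p=z+ru$. Expansion shows that

$$l_r(x',p)-l_r(x,p)-\nabla_xl_r(x,p)\cdot(x'-x)$$

is the minimum over $w'$ of the left side of (3.1). Thus (3.1) is the gradient inequality that characterizes (1.3). □

In particular, membership in $\Sigma$ is preserved when $r$ is increased or $s$ is decreased. In applying the test we will often use

$$\min_t\{bt^2+r(t-\xi)^2\}=\frac{rb}{r+b}\,\xi^2\quad\text{for }b\ge0,\quad\text{attained at }t=\frac{r\xi}{r+b}.\tag{3.3}$$

By an *extension* of $g$ we mean a function

$$\tilde g(w,t)=g(w)+\kappa(w,t)\quad\text{on }\mathbb R^m\times\mathbb R^q,\quad q\ge0,$$

where $\kappa$ is convex and $\mathcal C^1$ with $\nabla\kappa(\bar w,0)=0$. This includes $g$ itself. Since $\partial\tilde g(w,t)=\partial g(w)\times\{0\}+\nabla\kappa(w,t)$, the limit cells of $\tilde g$ at $(\bar w,0)$ are the sets $C\times\{0\}$ with $C$ a limit cell of $g$ at $\bar w$. We identify $G\times\{0\}$ with $G$. Problems modeled on $\tilde g$ are understood to have $F(\bar x)=(\bar w,0)$.

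**Theorem 3.2** (characterization of convexity)**.** *For a convex set $P\subset G$, the following are equivalent.*

(a) *Every limit cell at $\bar w$ meets $P$ in a face of $P$.*

(b) *In every problem modeled on an extension of $g$, the set $\{(y,r,s)\in\Sigma\mid y\in P\}$ is convex.*

(c) *In every problem with $n=1$ and quadratic data, modeled on an extension with $q=1$ and $\nabla\kappa$ Lipschitz continuous, the set $Z_{\rm str}\cap P$ is convex.*

**Proof.** Assume (a). It passes to extensions, so it suffices to prove (b) for $g$. Let $(y_i,r_i,s_i)\in\Sigma$ with $y_i\in P$ for $i=0,1$, and let $(y,r,s)$ be their combination with weights $1-\tau$ and $\tau$, where $0<\tau<1$. By (a), Theorem 2.2 applies. Every $(w,z)$ in the graph near $(\bar w,y)$ therefore splits as in (2.2), with $(w,z_i)$ in the neighborhood where (3.1) holds for $(r_i,s_i)$. For fixed $x,x',w,w'$, inequality (3.1) is affine in $(z,r,s)$. Averaging its two instances gives $(y,r,s)\in\Sigma$.

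Clearly (b) implies (c). Suppose now that (a) fails for a limit cell $C=\lim\partial g(w^j)$. There is then a segment $[y_0,y_1]\subset P$ with $y_0\notin C$ and a relative interior point in $C$. Let $y_*$ be the point of $C$ on this segment that is nearest to $y_0$. It differs from both endpoints.

Since $C\ne G$, we can take the $w^j$ distinct and different from $\bar w$. Choose $\delta_j\to0$ so that the balls $B_j=w^j+\delta_j\mathbb B$ are disjoint and omit $\bar w$. Because $\partial g$ has closed graph, we can also arrange that

$$\partial g(w)\cap j\mathbb B\subset\partial g(w^j)+j^{-1}\mathbb B\quad\text{for }w\in B_j.\tag{3.4}$$

Take a $\mathcal C^\infty$ function $\chi(w,t)$, supported in the open unit ball, with $\|\nabla^2\chi\|\le1$ and with $\chi=\frac\varepsilon2t^2$ near the origin for some $\varepsilon>0$. Put

$$\kappa_0(w,t)=\tfrac12|w-\bar w|^2+\tfrac12t^2,\qquad\kappa(w,t)=\kappa_0(w,t)-\sum_j\delta_j^2\,\chi\Big(\frac{w-w^j}{\delta_j},\frac t{\delta_j}\Big).$$

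The functions obtained by truncating the sum have Hessians between $0$ and $2I$, and they converge uniformly along with their gradients. So $\kappa$ is convex with Lipschitz gradient, and $\nabla\kappa(\bar w,0)=0$.

Choose an affine function $H(y)=\alpha+\beta\cdot y$ with $H(y_*)=-1+\varepsilon/2$ and $H(y_1)=1$. Consider the problem modeled on $g+\kappa$ with

$$f_0(x)=\tfrac12\alpha x^2,\qquad F(x)=(\bar w+\tfrac12x^2\beta,\ x),\qquad\bar x=0.$$

Its multiplier set is $G$. For a subgradient with first component $z$ we have $\Delta L=\frac12H(z)\xi^2$, where $\xi=x'-x$. Since $H(y_1)>0$, test (3.1) shows that $y_1\in Z_{\rm str}$.

Next take $y\in[y_0,y_*)$ so close to $y_*$ that $H(y)>-1$. Because $y\notin C$, (3.4) shows that all points of the graph of $\partial(g+\kappa)$ near $((\bar w,0),(y,0))$ have $w\notin\bigcup_jB_j$. At such points $\kappa$ and $\kappa_0$ agree in value and gradient. By (3.2), the augmented Lagrangian near $(\bar x,y)$ is then the same as for the model $g+\kappa_0$. That model has $\Delta g\ge\frac12(t'-t)^2$. By (3.3), its left side in (3.1) is at least

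$$\tfrac12\Big[H(z)+\frac r{r+1}\Big]\xi^2.$$

Taking $r$ large gives $y\in Z_{\rm str}$.

Finally, choose $z^j\in\partial g(w^j)$ with $z^j\to y_*$. Then $(z^j+w^j-\bar w,0)$ is a subgradient of $g+\kappa$ at $(w^j,0)$, and it tends to $(y_*,0)$. Test (3.1) there with $x=0$, $x'=\xi$ and comparison point $(w^j,\xi)$. For small $\xi$ the left side is

$$\tfrac12\big[H(z^j+w^j-\bar w)+1-\varepsilon\big]\xi^2+O(\xi^4).$$

The bracket tends to $-\varepsilon/2$, so the test fails for every $r$. Thus $y_*\notin Z_{\rm var}$, although it lies between $y$ and $y_1$. This contradicts (c). □

**Corollary 3.2.1** (convexity for facial models)**.** *If $g$ is facial at $\bar w$, then $\Sigma$, $Z_{\rm var}$, $Z_{\rm str}$ and $\bar r(\cdot)$ are convex. If moreover $Z_{\rm str}\ne\emptyset$, then $Z_{\rm var}\cap\operatorname{ri}Z\subset Z_{\rm str}$.*

**Proof.** Take $P=G$. The two multiplier sets are projections of $\Sigma$ and of its part with $s>0$, and $\bar r(\cdot)$ is obtained by minimizing $r$ over slices of a convex set. For the last assertion, let $y_0\in Z_{\rm str}$ and $y\in Z_{\rm var}\cap\operatorname{ri}Z$. The segment from $y_0$ to $y$ can be prolonged past $y$ within the relatively open set $Z_{\rm var}$. Averaging then gives $y$ a positive modulus. □

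Extensions cannot be omitted from the converse. For $g(w)=\max\{|w_1|,w_2^2\}+|w|^{3/2}$ at $\bar w=0$, the limit cell $\{0\}$ is not a face of $G=[-1,1]\times\{0\}$. Yet with $\mathcal C^2$ data, $Z_{\rm str}$ is the convex set of $y\in Z$ at which $\nabla_{xx}^2L(\bar x,y)$ is positive definite on $\ker\nabla F(\bar x)$. Necessity follows from (3.1) with $w=w'=0$. For sufficiency, note that for any $r$ this $g$ is strongly convex with modulus $r$ near $0$, which is where the minimizing $w'$ lies. The last two terms on the left of (3.1) then total at least $\frac r4|F(x')-F(x)|^2$, and a large $r$ suffices.

## 4 Model functions and the multiplier sets they produce

Most standard model functions are facial.

**Theorem 4.1** (facial model functions)**.** *The following are facial at every point.*

(a) *Piecewise linear-quadratic convex functions.*

(b) *Norms that are differentiable away from the origin.*

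(c) *Indicators of second-order cones, and of arbitrary closed convex cones in $\mathbb R^3$.*

*Moreover, the property is preserved in two ways.*

(d) *A separable sum $\sum_ig^i(w^i)$ is facial at $\bar w$ if each $g^i$ is facial at $\bar w^i$.*

(e) *Let $\lambda(W)$ be the decreasingly ordered eigenvalue vector of a symmetric matrix $W$. If $\theta$ is closed, proper, convex, permutation invariant and facial at $\lambda(\bar W)$, then $g=\theta\circ\lambda$ is facial at $\bar W$.*

**Proof.** For (a), let $E$ be a face of $G$ with parallel subspace $V$, and let $y\in\operatorname{ri}E$. The graph of $\partial g$ is a finite union of polyhedra [13, 12.30]. So each of its points $(w,z)$ near $(\bar w,y)$ is joined to $(\bar w,y)$ by a segment in the graph. For small $d\in V$, monotonicity against $(\bar w,y\pm d)$ gives

$$(t(z-y)\mp d)\cdot(w-\bar w)\ge0\quad\text{for }0<t\le1.$$

Hence $w-\bar w\perp V$. By (2.1), the function $e(p)-\bar w\cdot p$ is constant in the directions of $V$ near $\bar w+y$, and so is its gradient. Thus there is $\delta>0$ such that $z+(V\cap\delta\mathbb B)\subset\partial g(w)$ for all $(w,z)$ in the graph near $(\bar w,y)$. A limit cell therefore meets $\operatorname{ri}E$ in a subset that is both open and closed. So it contains $E$ if it meets $\operatorname{ri}E$, which makes it a face.

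In (b) and (c), the cells are faces of the dual ball or the polar cone. It suffices to show that limits of such faces are faces. In (b) the proper nonempty faces are all the boundary points. For the second-order cone they are the apex and all the boundary rays. A nonpolyhedral closed convex cone in $\mathbb R^3$ is generated by a compact convex set in a plane. The extreme points of such a set form a closed set, and the lengths of a sequence of distinct edges tend to $0$. The assertion follows in each case.

In (d), limit cells are products of limit cells, and products of faces are faces.

For (e) we use Lewis's formula [9]: $\partial g(W)$ consists of the matrices $Q(\operatorname{diag}\mu)Q^T$ with $\mu\in\partial\theta(\lambda(W))$ and $Q$ orthogonal such that $W=Q(\operatorname{diag}\lambda(W))Q^T$. Let $\partial g(W^k)\to\widehat C\ne\emptyset$ with $W^k\to\bar W$. After taking a subsequence and conjugating by convergent orthogonal matrices, we can suppose that $W^k=\operatorname{diag}\lambda^k$ and $\bar W=\operatorname{diag}\bar\lambda$. We can also suppose that the ordered vectors $\lambda^k$ have a fixed pattern of ties, and that $\partial\theta(\lambda^k)$ tends to a face $C$ of $\partial\theta(\bar\lambda)$. Then

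$$\widehat C=\{Q(\operatorname{diag}\mu)Q^T\mid\mu\in C,\ Q\in\mathcal O\},$$

where $\mathcal O$ is the block orthogonal group of that pattern. Restricting $g$ to diagonal matrices shows that elements of $G$ have their diagonals in $\partial\theta(\bar\lambda)$, and elements of $\widehat C$ have theirs in $C$.

Let $Y$ be an endpoint of a segment in $G$ with a relative interior point in $\widehat C$. Conjugating by an element of $\mathcal O$, we can suppose that the diagonal blocks of $Y$ are diagonal. The diagonal $\mu$ of $Y$ is in $C$, because $C$ is a face. To get $Y\in\widehat C$, it remains to show that $Y_{ij}=0$ when $\lambda_i^k>\lambda_j^k$.

For such $i,j$, every $\nu\in C$ has $\nu_i\ge\nu_j$, by monotonicity and permutation invariance. If $Y_{ij}\ne0$, then $\bar\lambda_i=\bar\lambda_j$, since $Y$ commutes with $\bar W$. Rotations in the $(i,j)$ plane then preserve $G$. They move the diagonal of $Y$ over a segment with $\mu$ in its relative interior, so this segment lies in $C$. Its endpoints carry the two distinct eigenvalues of the $(i,j)$ submatrix in opposite orders. One of them violates $\nu_i\ge\nu_j$. □

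Part (c) includes the exponential and three-dimensional power cones. Parts (a) and (e) together cover the semidefinite cone and sums of largest eigenvalues.

Composition behaves differently. Suppose that $g=\gamma\circ\Gamma$ near $\bar w\in\operatorname{dom}g$, where $\gamma$ is closed, proper and convex, $\Gamma$ is $\mathcal C^1$, and

$$\zeta\in N_{\operatorname{dom}\gamma}(\Gamma(\bar w)),\quad\nabla\Gamma(\bar w)^*\zeta=0\quad\Longrightarrow\quad\zeta=0.\tag{4.1}$$

Full amenability is the case where $\gamma$ is piecewise linear-quadratic and $\Gamma$ is $\mathcal C^2$.

**Theorem 4.2** (composite models)**.** *Under (4.1), put $G'=\partial\gamma(\Gamma(\bar w))$.*

(a) *If $\gamma$ is facial at $\Gamma(\bar w)$ and $\nabla\Gamma(\bar w)^*$ maps faces of $G'$ onto faces of $G$, then $g$ is facial at $\bar w$. The condition on faces holds in particular if that map is injective on $G'$.*

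(b) *If $\gamma$ is piecewise linear-quadratic, then $G$ is a union of finitely many polyhedra $P$, determined by $G'$ and $\nabla\Gamma(\bar w)$, for each of which $\{(y,r,s)\in\Sigma\mid y\in P\}$ is convex in every problem modeled on $g$. Thus $Z_{\rm var}$ and $Z_{\rm str}$ are finite unions of convex sets.*

**Proof.** Near $\bar w$ we have $\partial g(w)=\nabla\Gamma(w)^*\partial\gamma(\Gamma(w))$ [13, 10.6, 10.25]. Suppose $w^k\to\bar w$, $\zeta^k\in\partial\gamma(\Gamma(w^k))$, and $\nabla\Gamma(w^k)^*\zeta^k$ is bounded. Then $\zeta^k$ is bounded, since otherwise a cluster point of $\zeta^k/|\zeta^k|$ would violate (4.1). By taking subsequences, we see that every limit cell of $g$ is the image under $\nabla\Gamma(\bar w)^*$ of a limit cell of $\gamma$. This gives (a).

In (b), Theorem 4.1(a) shows that each limit cell is the image of one of the finitely many faces of the polyhedron $G'$. Let $h_1,\dots,h_N$ be affine functions such that each image is an intersection of some of the half-spaces $\{h_\nu\ge0\}$. For each choice of signs, take

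$$P=G\cap\{\pm h_1\ge0\}\cap\dots\cap\{\pm h_N\ge0\}.$$

Each half-space $\{h_\nu\ge0\}$ either contains $P$ or meets it in the face $P\cap\{h_\nu=0\}$. Intersections of faces are faces, so Theorem 3.2 applies. □

The pieces in (b) play the role of the chambers of a projected polytope, and the construction that follows is patterned on the regular subdivisions of the same theory [4].

**Theorem 4.3** (realization of prescribed multiplier sets)**.** *Let $D\subset\mathbb R^p$ be nonempty, compact and convex, and identify it with $D\times\{(0,0)\}\subset\mathbb R^{p+2}$. Consider the problems with*

$$f_0(x)=-\frac\alpha2x^2,\qquad F(x)=(0,x,0)\in\mathbb R^p\times\mathbb R\times\mathbb R,\qquad\bar x=0\in\mathbb R.\tag{4.2}$$

(a) *For every continuous $\rho:D\to(0,\infty]$, there are $\alpha>0$ and a finite convex $g$ such that $Z=D$, $\bar r(\cdot)=\rho$ and $Z_{\rm var}=Z_{\rm str}=\{\rho<\infty\}$. Every relatively open subset of $D$ arises in this way.*

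(b) *If $D$ is a polytope and $X\subset D$ is a finite union of polytopes, there are $\alpha>0$ and a maximum $g$ of finitely many convex quadratics such that $Z=D$ and $Z_{\rm var}=Z_{\rm str}=D\setminus X$.*

**Proof.** Let $c:\mathbb R^p\to\mathbb R$ be concave and nonnegative on $D$. Let $b:D\to[0,\infty)$ be continuous, and affine on every convex subset of $D$ on which $c$ is affine. For $w=(v,t_1,t_2)$ define

$$g(w)=\max_{a\in D}q_a(w),\qquad q_a(w)=a\cdot v+\tfrac12b(a)t_1^2+\tfrac12c(a)t_2^2.\tag{4.3}$$

The subgradients of $g$ are the convex combinations of gradients of active $q_a$ [13, 10.31]. So $Z=G=D$. We will show that

$$s<\frac{rb(y)}{r+b(y)}-\alpha\quad\Longrightarrow\quad(y,r,s)\in\Sigma\quad\Longrightarrow\quad s\le\frac{rb(y)}{r+b(y)}-\alpha.\tag{4.4}$$

Let $z\in\partial g(w)$ have first component $a$. Then $z=\nabla\bar q(w)$ for a convex combination $\bar q$ of active quadratics, with coefficients $a,\bar b,\bar c$. Concavity gives $\bar c\le c(a)$. From $\bar q(w)=g(w)\ge q_a(w)$ we get

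$$(\bar b-b(a))\,t_1^2\ \ge\ (c(a)-\bar c)\,t_2^2\ \ge\ 0.$$

If $t_1\ne0$, then $\bar b\ge b(a)$. If $t_1=0$, then $q_a(w)=g(w)$ and $\nabla q_a(w)=z$. Using $g\ge\bar q$ in the first case and $g\ge q_a$ in the second, we obtain

$$\Delta g\ge\tfrac12b(a)(t_1'-t_1)^2.\tag{4.5}$$

Since $\Delta L=-\frac\alpha2(x'-x)^2$, the first implication in (4.4) follows from (3.1), (3.3) and the continuity of $b$.

For the second, let $\sigma$ be a supergradient of $c$ at $y$, and put

$$\omega(a)=c(y)+\sigma\cdot(a-y)-c(a)\ge0.$$

On the convex set $\{a\in D\mid\omega(a)=0\}$ the function $c$ is affine. So $b(a)=b(y)+\beta\cdot(a-y)$ there, for some vector $\beta$. For $\eta\ne0$ take $w=(-\frac12\eta^2\sigma,0,\eta)$. Then $q_a(w)=q_y(w)-\frac12\eta^2\omega(a)$, so $z=(y,0,c(y)\eta)$ is in $\partial g(w)$. These pairs $(w,z)$ tend to $(0,y)$ as $\eta\to0$.

Fix $\eta$ and let $w'=w+(-\frac12t^2\beta,t,0)$. By compactness of $D$, as $t\to0$,

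$$\Delta g=\tfrac12\max_{a\in D}\big\{t^2[b(a)-\beta\cdot(a-y)]-\eta^2\omega(a)\big\}=\tfrac12b(y)t^2+o(t^2).$$

With $x=0$, $x'=\xi$ and $t=r\xi/(r+b(y))$, the left side of (3.1) becomes

$$\tfrac12\Big[\frac{rb(y)}{r+b(y)}-\alpha\Big]\xi^2+o(\xi^2).$$

This completes (4.4). Consequently

$$Z_{\rm var}=Z_{\rm str}=\{b>\alpha\},\qquad\bar r(y)=\frac{\alpha b(y)}{b(y)-\alpha}\ \text{ on that set.}\tag{4.6}$$

For (a), take $c(a)=R-|a|^2$ with $R$ large. Its strict concavity leaves $b$ unrestricted. Choose $0<\alpha<\min\rho$ and $b=(1/\alpha-1/\rho)^{-1}$. A relatively open set $O\ne D$ comes from $\rho=1/\operatorname{dist}(\cdot,D\setminus O)$, and $O=D$ comes from $\rho\equiv1$.

For (b) with $X=\emptyset$, take $\alpha=1$, $b\equiv2$ and $c\equiv0$. Otherwise let $d_1,\dots,d_N$ be the $\ell_\infty$ distances to the polytopes making up $X$. Then $\min_id_i=b_1-b_2$ for the polyhedral convex functions $b_1=\sum_id_i$ and $b_2=\max_i\sum_{j\ne i}d_j$. Take

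$$\alpha=1,\qquad b=1+b_1-b_2,\qquad c=R-b_1-b_2\quad\text{with $R$ large.}$$

Wherever $c$ is affine, so are $b_1$, $b_2$ and $b$. Finitely many polytopes on which $c$ is affine cover $D$, and the maximum in (4.3) can be restricted to their vertices. □

Problem (1.4) is the case $D=[-1,1]$, $\alpha=1$, $b(a)=2|a|$, $c(a)=2-2|a|$. Formula (4.6) gives the threshold announced there.

## 5 Consequences for the augmented Lagrangian method

We recall the convergence result of [12, Theorems 2.1–2.3] in the form needed. Let $\mathcal X$ and $\mathcal Y$ be compact convex sets with $\bar x\in\operatorname{int}\mathcal X$, and suppose $l_{\bar r}(\cdot,p)$ is convex on $\mathcal X$ for all $p\in\mathcal Y$. Run (1.2) with nondecreasing $r_k\ge\bar r+1$, with $r_k'=r_k-\bar r$, and with errors obeying

$$2r_k'\Big[l_{r_k}(x^{k+1},y^k)-\min_{\mathcal X}l_{r_k}(\cdot,y^k)\Big]\le\varepsilon_k^2,\qquad\varepsilon_k\in(0,1).\tag{5.1}$$

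Suppose $y^0+3\rho\mathbb B\subset\mathcal Y$ for some $\rho>\operatorname{dist}(y^0,Z)+\sum_k\varepsilon_k$. Then $y^k$ converges to a point of $Z$, and every cluster point of $x^k$ minimizes $\varphi(\cdot,0)$ over $\mathcal X$.

**Theorem 5.1** (merging of local dual problems)**.** *Let $g$ be facial at $\bar w$. Let $K\subset Z$ be nonempty and compact, with $(y,\bar r,0)\in\Sigma$ for all $y\in K$. Then there are a compact convex neighborhood $\mathcal X$ of $\bar x$ and $\delta>0$ such that (1.3) holds at level $\bar r$ with $s=0$ and*

$$\mathcal Y=\operatorname{conv}K+\delta\mathbb B.$$

*The convergence result above applies whenever $\operatorname{dist}(y^0,\operatorname{conv}K)+\sum_k\varepsilon_k<\delta/4$. If every $y\in K$ has a positive modulus at level $\bar r$, then $s$ can be taken positive, and $x^k\to\bar x$.*

**Proof.** By Corollary 3.2.1, each point of the compact set $\operatorname{conv}K$ satisfies (1.3) at level $\bar r$, with a positive modulus in the last case. A finite cover provides $\mathcal X$, $\delta$ and $s$. Take $\rho=\delta/4$. For any $\bar y\in K$ and $x\in\mathcal X$ we have

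$$\varphi(x,0)\ge l_{\bar r}(x,\bar y)\ge\varphi(\bar x,0)+\frac s2|x-\bar x|^2.\tag{5.2}$$

So $\bar x$ is the only possible cluster point when $s>0$. □

The next result reduces a hypothesis on all multipliers, the kind used in [2], to a test at the extreme ones. The passage in (b) to an arbitrary start through a large penalty follows an idea of Bertsekas [3].

**Theorem 5.2** (extreme multiplier test)**.** *Let $g$ be facial at $\bar w$, let $Z$ be nonempty and bounded, and suppose every extreme point of $Z$ is in $Z_{\rm str}$. Then:*

(a) *$Z_{\rm str}=Z$, and Theorem 5.1 applies to $K=Z$ with some $\bar r$, $\mathcal X$ and $s>0$.*

(b) *For every $y^0\in\mathbb R^m$ and every large enough constant $r_k\equiv r$, the method (1.2) with exact minimization over $\mathcal X$ and $r_k'=r-\bar r$ has $x^k\to\bar x$, while $y^k$ converges to a point of $Z$.*

(c) *The point $\bar x$ is tilt stable: for $v$ near $0$, the minimizer of $\varphi(x,0)-v\cdot x$ over $\mathcal X$ is unique and Lipschitz continuous in $v$.*

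**Proof.** The set $Z$ is the convex hull of its extreme points, so $Z_{\rm str}=Z$. A level that works at one multiplier works at nearby ones, and levels can be increased. Compactness then gives (a).

For (b), put $u=-\nabla_yl_r(x^1,y^0)$ and fix $\bar y\in Z$. Exact minimization gives

$$\varphi(x^1,u)-y^0\cdot u+\frac r2|u|^2=l_r(x^1,y^0)\le\varphi(\bar x,0).$$

On the other hand, $\varphi(x^1,u)-\bar y\cdot u+\frac{\bar r}2|u|^2\ge l_{\bar r}(x^1,\bar y)$. Together with (5.2), these imply

$$\frac s2|x^1-\bar x|^2+\frac{r-\bar r}2|u|^2\le(y^0-\bar y)\cdot u.$$

As $r\to\infty$, therefore, $ru$ stays bounded and $x^1\to\bar x$. Once $x^1\in\operatorname{int}\mathcal X$, the vector $z=y^0-ru$ satisfies $z\in\partial g(F(x^1)+u)$ and $\nabla_xL(x^1,z)=0$. Its cluster points thus lie in $Z$. Since $y^1=z+\bar ru$, we have $\operatorname{dist}(y^1,Z)<\delta/4$ for large $r$. Theorem 5.1 applies from $y^1$ onward.

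For (c), the function $l_{\bar r}(x,y)-v\cdot x$ has a saddle point $(x_v,y_v)$ on $\mathcal X\times\mathcal Y$. For $v=0$, the saddle points form a convex set $\{\bar x\}\times Y_0$ with $Y_0\cap\operatorname{int}\mathcal Y=Z$. As $Z$ is compact, $Y_0=Z$. Hence for small $v$ all saddle points are interior. They then have $\nabla_yl_{\bar r}(x_v,y_v)=0$, so that $l_{\bar r}(x_v,y_v)=\varphi(x_v,0)$. As in (5.2),

$$\varphi(x,0)-v\cdot x\ge\varphi(x_v,0)-v\cdot x_v+\frac s2|x-x_v|^2\quad\text{for }x\in\mathcal X.$$

This gives uniqueness, and adding two such inequalities gives $|x_v-x_{v'}|\le|v-v'|/s$. □

**Example 5.3** (failure of the test under full amenability)**.** *Take $g$ from (1.4), with $F(x)=(0,x_1,x_2)$, $f_0(x)=-\frac12x_1^2+x_2^2$ and $\bar x=0\in\mathbb R^2$. Strong variational sufficiency holds at both extreme points of the segment $Z$, but $\bar x$ is not tilt stable.*

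**Detail.** Here $Z=[-1,1]\times\{(0,0)\}$. For a subgradient with first component $a$, (4.5) and (3.3) bound the left side of (3.1) below by

$$\tfrac12\Big[\frac{2r|a|}{r+2|a|}-1\Big](x_1'-x_1)^2+(x_2'-x_2)^2.$$

For $r>2$ this is positive definite uniformly in $a$ near $\pm1$. But for $\varepsilon\neq0$ the tilted objective

$$\max\{x_1^2,x_2^2\}-\tfrac12x_1^2+x_2^2-\varepsilon x_2$$

has the two minimizers $(\pm\varepsilon/3,\varepsilon/3)$. □

The negative results here concern the convexity of the subproblems and the stability of solutions. They do not assert that the ALM diverges near multipliers outside $Z_{\rm var}$. They do show that the choice of model matters. A fully amenable term $\gamma(\Gamma(F(x)))$ can always be modeled with $\gamma$ as the model function and $\Gamma\circ F$ as the data. By Theorem 4.1(a), that formulation has convex sets $Z_{\rm var}$ and $Z_{\rm str}$ and a convex threshold function, even when the formulation with $g=\gamma\circ\Gamma$ does not.
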